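# Limits of Privacy Amplification by Iteration in Normed Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman, Mironov, Talwar and Thakurta bound the privacy loss of the last iterate of a contractive noisy iteration, in any Banach space and for any noise distribution. For Gaussian noise, identity maps attain their bound. We determine the true asymptotic worst case, including the leading constant, for every finite-dimensional normed space and a broad class of noise distributions. It is governed by the least variance of a 1-Lipschitz translation-equivariant estimator of location. The extremal contractions are nonlinear in general.

We then determine how much can be gained by replacing Gaussian noise. In dimension $d$, their theorem gives Rényi divergence $\alpha/2T$ after $T$ steps from unit distance, using Gaussian noise of power $\mathbb E\|Z\|^2\le d^2$. In $\ell_1^d$ we show that power about $d$ is asymptotically necessary and sufficient, although their bound requires $d^2/4$. In an explicit norm within a factor 2 of $\ell_1^d$, every noise distribution needs power $\Omega(d^2)$.

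## 1 Introduction

Differential privacy [DMNS06] limits the dependence of an algorithm's output on any one record. The usual accounting for an iterative algorithm treats every iterate as published. Feldman, Mironov, Talwar and Thakurta [FMTT18] obtained much stronger guarantees for the last iterate of a process

$$X_t=\psi_t(X_{t-1})+Z_t,$$

where the maps $\psi_t$ are contractive (1-Lipschitz) and the $Z_t$ are independent noise vectors. With standard Gaussian noise in Euclidean space, two runs that start at distance $s$ end within Rényi divergence $\alpha s^2/2T$. Identity maps attain this value.

Their main theorem allows any norm and any noise. This generality is useful: Markov operators are contractive in $\ell_1$, and dynamic programming operators are contractive in $\ell_\infty$. It also raises two questions. What is the true worst case for a given norm and noise? And how much can be saved by choosing the noise well?

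Both answers come from one notion. A *contractive estimator* is a 1-Lipschitz function $h\colon\mathbb R^d\to\mathbb R$ that satisfies $h(x+tv)=h(x)+t$ for some unit vector $v$ and all $x,t$. In $\ell_\infty^d$, the mean, median and midrange of the coordinates are examples. Let $V(\zeta)$ be the infimum of $\operatorname{Var}h(Z)$ over such $h$, where $Z\sim\zeta$.

**Theorem 1 (Informal).** *Fix a norm on $\mathbb R^d$, a regular noise distribution $\zeta$, $\alpha>1$ and $s>0$. Over all contractive maps and all starting points at distance at most $s$,*

$$\sup \mathrm D_\alpha(X_T\,\|\,X_T')=\frac{\alpha s^2}{2T}\left(\frac1{V(\zeta)}+o(1)\right)\qquad\text{as }T\to\infty .$$

Regular distributions include Gaussian, Laplace and Cauchy noise and all $K$-norm mechanisms. The formal version, Theorem 11, also lets the two runs differ in many steps.

The lower bound iterates the map $x\mapsto h(x)v$, which estimates the signal along $v$ and discards the rest of the noise. The work lies in showing that no other sequence of contractions preserves more. We follow the gradient of a test function through the process. Its size is monotone in time, so it changes little at most steps. A stability lemma shows that at those steps the test function resembles a contractive estimator.

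**The cost of noise.** With suitable Gaussian noise of power $\mathbb E\|Z\|^2\le\sigma^2$, the theorem of [FMTT18] gives $\alpha d^2s^2/(2T\sigma^2)$ in every $d$-dimensional space. In $\ell_1^d$ and in every smooth norm, we show that non-Gaussian noise asymptotically reduces $d^2$ to $d$, which is optimal. No such improvement holds for general norms.

**Theorem 2.** *For $d\ge8$, let $\|x\|$ be the larger of $\frac12\|x\|_1$ and the sum of the four largest $|x_i|$. For any $T$, any $s>0$ and any independent noise vectors with $\mathbb E\|Z_t\|^2\le\sigma^2$, there are a single contraction and two starting points at distance $s$ such that, for all $\alpha\ge1$,*

$$\mathrm D_\alpha(X_T\,\|\,X_T')\ \ge\ \frac{d^2s^2}{d^2s^2+1024\,T\sigma^2}.$$

**Identity maps.** Identity maps are the asymptotic worst case for every noise if and only if the norm is smooth. At any corner of the unit ball, nonlinear maps can be worse by an arbitrary factor.

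**Mechanisms in $\ell_\infty$.** The gap appears for standard noise distributions. For the $\ell_\infty$-norm mechanism it is of order $d$. For Cauchy noise in dimension five, identity maps give $O(1/T^2)$, while the median gives $\Theta(1/T)$.

Two limitations should be noted. The lower-order constants in our upper bound come from a compactness argument, and we do not estimate them. Also, noise power is measured per step, and we make no claim about the error accumulated by a particular algorithm.

**Organization.** Section 2 contains definitions. Section 3 proves the exact rate. Section 4 optimizes over the noise and proves Theorem 2. Section 5 treats identity maps and $\ell_\infty$. Appendix A gives a version of the lower bound for random polytopes.

### 1.1 Related Work

The closest result is [FMTT18, Theorem 22]. It has been extended to strict contractions [BBGG19], to Pufferfish privacy [PBTB24], and to maps with a modulus of continuity [BFG25]. Laplace noise is treated in [ADC20, WCL24]. The tight analyses of [AT22, BSA24] concern Gaussian noise in Euclidean space. For identity maps, the dependence on the covariance of the noise is a form of the central limit theorem for Fisher information [JB04]. We know of no earlier matching bounds for general norms and noise. Table 1 gives a comparison.

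| Space and noise | Bound of [FMTT18] | Identity maps | Worst case (this work) |
|---|---|---|---|
| $\ell_\infty^d$, density $\propto e^{-\Vert z\Vert_\infty}$ | $1$ | $\frac{3d}{(d+1)(d+2)}$ | $1/2$ |
| $\ell_\infty^d$, Laplace coordinates | $d$ | $d/2$ | $(1-o_d(1))\,d$ |
| $\ell_\infty^d$, Cauchy coordinates, $d\ge5$ | $d/2$ | $0$ | $\Theta(d)$ |
| $\ell_1^d$, best noise of power 1 | $\Theta(d^2)$ | $d$ | $d$ |
| Norm of Theorem 2, best noise of power 1 | $\Theta(d^2)$ | $d$ | $\Theta(d^2)$ |

*Table 1. The coefficient of $\alpha s^2/2T$ as $T\to\infty$. In the notation of Section 2, the columns are $I$, $1/V_{\rm lin}$ and $1/V$. In the last two rows each entry is optimized separately.*

We borrow several tools. Following a test function backward in time is the semigroup method [BGL14]. The passage from a gradient–entropy inequality to a Rényi bound is the argument used for Harnack inequalities in [ATW09], and [AC23] connects such inequalities to shifted divergences. The value $d$ in Section 4 reflects the fact that the 2-summing norm of the identity is $\sqrt d$ [GG71]. Discarding a few extreme coordinates, as we do for Theorem 2, is familiar from robust statistics and sketching.

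## 2 Preliminaries

Throughout, $\mathcal Z=(\mathbb R^d,\|\cdot\|)$ is a normed space with dual norm $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm. The norm is *smooth* if each unit vector $v$ has a unique $\varphi$ with $\langle\varphi,v\rangle=\|\varphi\|_*=1$. For a positive random variable $U$, let $\operatorname{Ent}U=\mathbb E[U\ln U]-\mathbb EU\ln\mathbb EU$. The letter $G$ denotes a standard Gaussian vector.

### 2.1 Rényi Divergence

For $\alpha>1$, let $\mathrm D_\alpha(\mu\|\nu)=\frac1{\alpha-1}\ln\mathbb E_\nu(d\mu/d\nu)^\alpha$ if $\mu\ll\nu$, and $\infty$ otherwise. This divergence does not increase under post-processing. It is at least the Kullback–Leibler divergence $\mathrm D_1$. We use a standard variational formula (see [BDK+21]).

**Lemma 3.** *With $f$ ranging over bounded Lipschitz functions,*

$$\frac1\alpha\mathrm D_\alpha(\mu\|\nu)\ \ge\ \sup_f\left\{\frac1{\alpha-1}\ln\mathbb E_\mu e^{(\alpha-1)f}-\frac1\alpha\ln\mathbb E_\nu e^{\alpha f}\right\},$$

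*and equality holds if $\mu\ll\nu$.*

*Proof.* The inequality is Hölder's. By approximation, the supremum is unchanged if $e^f$ may be any bounded nonnegative measurable function. Take $e^f=\min(d\mu/d\nu,n)$. Then $\mathbb E_\mu e^{(\alpha-1)f}\ge\mathbb E_\nu e^{\alpha f}$, and equality follows by monotone convergence. ∎

### 2.2 Noise Distributions

**Definition 4 (Regular noise).** A distribution $\zeta$ is *regular* if it has a positive, locally Lipschitz density $p$ whose score $S=-\nabla\ln p(Z)$ satisfies, for some finite $A$,

$$\mathbb E\,e^{\langle S,x\rangle}\le e^{A\|x\|^2/2}\qquad\text{for all }x.$$

Its *Fisher information* is $I(\zeta)=\max_{\|v\|=1}\mathbb E\langle S,v\rangle^2$.

Every density with Lipschitz logarithm is regular, by Hoeffding's lemma. So is the law of $Z=Y+\tau G$ for $\tau>0$ and any independent $Y$, since then $S=\mathbb E[G/\tau\mid Z]$. For regular noise and bounded Lipschitz $u$, integration by parts gives

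$$\mathbb E\nabla u(Z)=\mathbb E[u(Z)S].\tag{1}$$

### 2.3 Contractive Noisy Iteration

Fix $\mathbf s=(s_1,\dots,s_T)$ with $s_t\ge0$. Consider two iterations from a common deterministic point, with independent noise $Z_t\sim\zeta$. They use contractions $\psi_t$ and $\psi_t'$ satisfying $\sup_x\|\psi_t(x)-\psi'_t(x)\|\le s_t$. Let $\mathsf D_\alpha(\zeta,\mathbf s)$ be the supremum of $\mathrm D_\alpha(X_T\|X_T')$ over all such pairs. The setting of Theorem 1 is equivalent to $\mathbf s=(s,0,\dots,0)$.

A *schedule* for $\mathbf s$ is a sequence $a_1,\dots,a_T\ge0$ such that $z_t=\sum_{i\le t}(s_i-a_i)$ is nonnegative for all $t$ and $z_T=0$. Let $R_\alpha(\zeta,a)=\sup_{\|x\|\le a}\mathrm D_\alpha(Z+x\|Z)$.

**Theorem 5 ([FMTT18, Theorem 22]).** *Every schedule satisfies $\mathsf D_\alpha(\zeta,\mathbf s)\le\sum_tR_\alpha(\zeta,a_t)$.*

For regular noise, $R_\alpha(\zeta,a)\ge(1-o(1))\alpha I(\zeta)a^2/2$ as $a\to0$. To see this, apply Fatou's lemma to $r^\alpha-1-\alpha(r-1)$, where $r=p(Z-av)/p(Z)$. In the setting of Theorem 1, therefore, Theorem 5 certifies no less than $(1-o(1))\alpha I(\zeta)s^2/2T$.

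Let $a^*$ be the schedule minimizing $\sum_ta_t^2$, and let $\mathcal E(\mathbf s)$ be the minimum. For $\mathbf s=(s,0,\dots,0)$ we have $a_t^*=s/T$ and $\mathcal E=s^2/T$.

**Lemma 6.** *The schedule $a^*$ is nondecreasing, and $\sum_ta_t^*s_t=\mathcal E(\mathbf s)$.*

*Proof.* If $a_t^*>a_{t+1}^*$, averaging the two entries gives a better schedule. If $a^*_t<a^*_{t+1}$ and $z_t>0$, so does moving a little mass from step $t+1$ to step $t$. Hence $\sum_ta_t^*(s_t-a_t^*)=-\sum_{t<T}z_t(a^*_{t+1}-a^*_t)=0$. ∎

### 2.4 Contractive Estimators

**Definition 7.** A *contractive estimator with direction $v$*, where $\|v\|=1$, is a 1-Lipschitz function $h\colon\mathcal Z\to\mathbb R$ with $h(x+tv)=h(x)+t$ for all $x$ and $t$. Let $V(\zeta)\in[0,\infty]$ be the infimum of $\operatorname{Var}h(Z)$ over all such $h$ and $v$.

A locally Sobolev function agrees almost everywhere with such an estimator exactly when

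$$\langle\nabla h,v\rangle=\|\nabla h\|_*=1\quad\text{almost everywhere.}\tag{2}$$

Let $V_{\rm lin}(\zeta)=\inf_{\|\varphi\|_*=1}\operatorname{Var}\langle\varphi,Z\rangle$. For regular noise,

$$1/I(\zeta)\le V(\zeta)\le V_{\rm lin}(\zeta).\tag{3}$$

The first inequality is the Cramér–Rao bound, obtained by applying (1) to truncations of $h-\mathbb Eh(Z)$. The second holds because every unit functional is a contractive estimator. If the norm is smooth, (2) forces $h$ to be affine, so $V=V_{\rm lin}$.

## 3 The Exact Rate

We first analyze a single noise step. We then combine the steps using contractivity, and finally derive the bound on the Rényi divergence and match it. In this section $\zeta$ is regular, and $\mathcal U$ is the set of bounded Lipschitz functions with positive infimum.

### 3.1 The Stability Lemma

For $u\in\mathcal U$, with all expectations over $Z\sim\zeta$, put

$$m(u)=\|\mathbb E\nabla u\|_*,\qquad J(u)=\mathbb E\big[\|\nabla u\|_*^2/u\big].$$

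By the Jensen and Cauchy–Schwarz inequalities, $J(u)\ge m(u)^2/\mathbb Eu$. By (1), $m(u)=\mathbb E[u\langle S,v\rangle]$ for some unit vector $v$. The entropy inequality $\mathbb E[uY]\le\operatorname{Ent}u+\mathbb Eu\cdot\ln\mathbb Ee^Y$ then gives, for all $\kappa\ge0$,

$$\kappa\,m(u)\le\operatorname{Ent}u+\frac{A\kappa^2}2\,\mathbb Eu,\qquad\text{and hence}\qquad\frac{m(u)^2}{\mathbb Eu}\le2A\operatorname{Ent}u.\tag{4}$$

The next lemma replaces $A$ by nearly $1/V(\zeta)$. The price is a term that will telescope.

**Lemma 8 (Stability Lemma).** *For every $0<W<V(\zeta)$ there are $K,\kappa_0>0$ such that, for all $u\in\mathcal U$ and $0\le\kappa\le\kappa_0$,*

$$\kappa\,m(u)\le\operatorname{Ent}u+\frac{\kappa^2}{2W}\,\mathbb Eu+K\left(J(u)-\frac{m(u)^2}{\mathbb Eu}\right).$$

*Proof.* Suppose not. By homogeneity, for each $n$ there are $u_n\in\mathcal U$ with $\mathbb Eu_n=1$ and $\kappa_n\le1/n$ such that

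$$\kappa_nm_n>\operatorname{Ent}u_n+\frac{\kappa_n^2}{2W}+n(J_n-m_n^2),$$

where $m_n=m(u_n)$ and $J_n=J(u_n)$. By (4), $\kappa_nm_n>m_n^2/2A$. So $m_n>0$ and $m_n\to0$. Since $\kappa m-\kappa^2/2W\le Wm^2/2$, we also have

$$\operatorname{Ent}u_n\le Wm_n^2/2,\qquad 1\le J_n/m_n^2\le1+W/2n.\tag{5}$$

Choose unit vectors $v_n$ with $\langle\mathbb E\nabla u_n,v_n\rangle=m_n$, and pass to a subsequence along which $v_n\to v$. Define

$$h_n=\frac{2(\sqrt{u_n}-1)}{m_n},\qquad\text{so that}\qquad\nabla h_n=\frac{\nabla u_n}{m_n\sqrt{u_n}}.$$

Write $\operatorname{Ent}u_n=\mathbb E\,\eta(u_n)$, where $\eta(r)=r\ln r-r+1\ge(\sqrt r-1)^2$. By (5), $\mathbb Eh_n^2\le2W$ and $\mathbb E\|\nabla h_n\|_*^2\to1$. Moreover, $\mathbb E[\sqrt{u_n}\langle\nabla h_n,v_n\rangle]=1$ and $\sqrt{u_n}\to1$ in $L^2(\zeta)$. Hence $\mathbb E\langle\nabla h_n,v\rangle\to1$.

The density $p$ is bounded below on every ball, so $h_n$ is bounded in $H^1$ of every ball. By Rellich's theorem, along a further subsequence, $h_n\to h$ almost everywhere and locally in $L^2$, and $\nabla h_n\to\nabla h$ weakly in $L^2(\zeta)$. Weak lower semicontinuity gives

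$$1=\mathbb E\langle\nabla h,v\rangle\le\mathbb E\|\nabla h\|_*\le\big(\mathbb E\|\nabla h\|_*^2\big)^{1/2}\le1.$$

Equality holds throughout, which is condition (2). Thus $h$ is a contractive estimator.

Finally, $u_n=(1+m_nh_n/2)^2$, so $\eta(u_n)/m_n^2\to h^2/2$ almost everywhere. Fatou's lemma and (5) give $\mathbb Eh^2\le W<V(\zeta)$, a contradiction. ∎

### 3.2 Combining the Steps

Fix a contractive noisy iteration and a test function $g\in\mathcal U$. Define, backward in time,

$$u_T=g,\qquad\bar u_t(y)=\mathbb E\,u_t(y+Z),\qquad u_{t-1}=\bar u_t\circ\psi_t.$$

All these functions lie in $\mathcal U$. Each $\bar u_t$ has a bounded continuous gradient, namely $\nabla\bar u_t(y)=\mathbb E\nabla u_t(y+Z)$. Put $Y_t=\psi_t(X_{t-1})$ and $M_t=\mathbb E\|\nabla\bar u_t(Y_t)\|_*$.

**Lemma 9.** *We have $M_1\le\dots\le M_T$. For every $0<W<V(\zeta)$ there are $c,C>0$, depending only on $\mathcal Z$, $\zeta$ and $W$, with the following property. If $a_t\ge0$, $\lambda>0$ and $\lambda\max_ta_t\le c$, then*

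$$\lambda\sum_ta_tM_t\le\operatorname{Ent}g(X_T)+\frac{\lambda^2B(a)}2\,\mathbb Eg(X_T),\qquad\text{where }B(a)=\frac1W\sum_ta_t^2+C\max_ta_t^2.$$

*Proof.* Let $F=\mathbb Eg(X_T)$, which equals $\mathbb E\bar u_t(Y_t)$ for every $t$. Let

$$Q_t=\mathbb E\,\frac{\|\nabla\bar u_t(Y_t)\|_*^2}{\bar u_t(Y_t)},\qquad H_t=\operatorname{Ent}u_t(X_t)-\operatorname{Ent}u_{t-1}(X_{t-1}).$$

Since $\bar u_t(Y_t)=u_{t-1}(X_{t-1})$, the quantity $H_t$ is the expected entropy of $u_t(Y_t+Z_t)$ conditional on $Y_t$. So $H_t\ge0$ and $\sum_tH_t=\operatorname{Ent}g(X_T)$.

For $t<T$, contractivity of $\psi_{t+1}$ gives

$$\|\nabla u_t(x)\|_*\le\|\nabla\bar u_{t+1}(\psi_{t+1}(x))\|_*$$

wherever $u_t$ is differentiable. As $X_t$ has a density, it follows that

$$M_t\le\mathbb E\|\nabla u_t(X_t)\|_*\le M_{t+1},\qquad Q_t\le\mathbb E\,\frac{\|\nabla u_t(X_t)\|_*^2}{u_t(X_t)}\le Q_{t+1}.$$

Choose $W'\in(W,V(\zeta))$, and take $K,\kappa_0$ from Lemma 8 for $W'$. Apply that lemma and (4) to $u_t(Y_t+\cdot)$, and average over $Y_t$. This gives

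$$\kappa M_t\le H_t+\frac{\kappa^2}{2W'}F+K(Q_{t+1}-Q_t)\qquad(t<T,\ \kappa\le\kappa_0),\tag{6}$$

$$\kappa M_t\le H_t+\frac{A\kappa^2}2F,\qquad Q_t\le2AH_t.\tag{7}$$

Choose an integer $N$ so that $\gamma=2AK/N$ satisfies $1+\gamma\le W'/W$. Set $c=\kappa_0/(1+\gamma)$. At step $t$ take $\kappa=(1+\gamma)\lambda a_t$, using (6) for $t\le T-N$ and (7) for the remaining steps. If (6) is used at all, its last terms sum to at most

$$KQ_{T-N+1}\le\frac KN\sum_{t>T-N}Q_t\le\gamma\operatorname{Ent}g(X_T).$$

Adding the $T$ inequalities and dividing by $1+\gamma$ proves the claim with $C=(1+\gamma)AN$. ∎

### 3.3 Matching Bounds

The following theorem has the form of Theorem 5, with the Fisher information replaced by nearly $1/V(\zeta)$.

**Theorem 10.** *Let $0<W<V(\zeta)$, and let $c,C$ be as in Lemma 9. For every $\alpha>1$, every $\mathbf s$ and every schedule with $\alpha\max_ta_t\le c$,*

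$$\mathsf D_\alpha(\zeta,\mathbf s)\le\frac\alpha2\left(\frac1W\sum_ta_t^2+C\max_ta_t^2\right).$$

*Proof.* For $\theta\in[0,1]$, the maps $\psi_t^\theta=(1-\theta)\psi_t+\theta\psi_t'$ are contractive. Let $X_t^\theta$ be the resulting iterations, driven by the same noise. Then $\|X_t^\theta-X_t^{\theta'}\|\le|\theta-\theta'|\sum_is_i$.

Fix $\theta$ and $g\in\mathcal U$, and define $u_t,\bar u_t,M_t$ from the iteration $X^\theta$. Telescoping $\mathbb Eu_t(X_t^{\theta'})$ gives

$$\mathbb Eg(X_T^{\theta'})-\mathbb Eg(X_T^\theta)=\sum_t\mathbb E\Big[\bar u_t\big(\psi_t^{\theta'}(X_{t-1}^{\theta'})\big)-\bar u_t\big(\psi_t^{\theta}(X_{t-1}^{\theta'})\big)\Big].$$

Since each $\nabla\bar u_t$ is bounded and continuous,

$$\limsup_{\theta'\to\theta}\frac{|\mathbb Eg(X_T^{\theta'})-\mathbb Eg(X_T^\theta)|}{|\theta'-\theta|}\le\sum_ts_tM_t\le\sum_ta_tM_t.\tag{8}$$

The last step uses $\sum_t(s_t-a_t)M_t=-\sum_{t<T}z_t(M_{t+1}-M_t)\le0$.

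Now let $f$ be bounded and Lipschitz. Put $q=\alpha-1+\theta$ and

$$L(\theta)=\frac1q\ln\mathbb Ee^{qf(X_T^\theta)}.$$

The function $L$ is Lipschitz. At a point of differentiability, let $g=e^{qf}$ and $F=\mathbb Eg(X_T^\theta)$. Varying $q$ contributes $\operatorname{Ent}g(X_T^\theta)/(q^2F)$ to the derivative, and (8) bounds the contribution from varying the iteration. By Lemma 9 with $\lambda=q\le\alpha$,

$$L'(\theta)\ge\frac{\operatorname{Ent}g(X_T^\theta)-q\sum_ta_tM_t}{q^2F}\ge-\frac{B(a)}2.$$

Thus $L(0)-L(1)\le B(a)/2$. Both $X_T$ and $X_T'$ have positive densities, so Lemma 3 completes the proof. ∎

This bound is exact whenever no single step dominates the optimal schedule.

**Theorem 11.** *Fix a regular $\zeta$ and $\alpha>1$. Consider any sequence of nonzero vectors $\mathbf s$, of arbitrary lengths, along which $\mathcal E(\mathbf s)$ is bounded and $\max_t(a_t^*)^2/\mathcal E(\mathbf s)\to0$. Then, with $1/\infty=0$,*

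$$\frac{\mathsf D_\alpha(\zeta,\mathbf s)}{\mathcal E(\mathbf s)}\longrightarrow\frac{\alpha}{2V(\zeta)}.$$

*Proof.* The upper bound follows from Theorem 10 as $W\uparrow V(\zeta)$.

For the lower bound, let $h$ be a contractive estimator with direction $v$ and finite variance $\tau^2$. By (3), $\tau>0$. With $a_0^*=0$ and $0/0=0$, define

$$\psi_t(x)=\frac{a^*_{t-1}}{a^*_t}\,h(x)\,v,\qquad\psi_t'(x)=\psi_t(x)+s_tv.$$

By Lemma 6, these maps are contractive, and

$$a_T^*h(X_T)=\sum_ta_t^*h(Z_t),\qquad a_T^*h(X_T')=\sum_ta_t^*h(Z_t)+\mathcal E(\mathbf s).$$

Let $U$ be the first sum, normalized to have mean 0 and variance 1, and let $\varepsilon=\sqrt{\mathcal E(\mathbf s)}/\tau$. By post-processing, $\mathsf D_\alpha(\zeta,\mathbf s)\ge\mathrm D_\alpha(U\|U+\varepsilon)$. By Lindeberg's theorem, $U$ converges in law to $\mathcal N(0,1)$. It remains to show that

$$\liminf\varepsilon^{-2}\,\mathrm D_\alpha(U\|U+\varepsilon)\ge\alpha/2.$$

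Passing to a subsequence, assume $\varepsilon\to\varepsilon_0$. If $\varepsilon_0>0$, the claim follows from Lemma 3, because for each $f$ the expression there converges to its Gaussian value.

If $\varepsilon_0=0$, take $f=-\varepsilon\chi$ with $\chi$ smooth and compactly supported. By Taylor expansion, the expression in Lemma 3 is

$$\varepsilon^2\big(\mathbb E\chi'(U)-\tfrac12\operatorname{Var}\chi(U)\big)+O(\varepsilon^3).$$

Let $U$ converge, and then let $\chi$ approach the identity. The bracket tends to $1/2$. ∎

## 4 The Cost of Noise

We now let the algorithm designer choose the noise, subject to a bound on its power. By Theorem 11, the best coefficient of $\alpha s^2/2T$ at unit power is the following quantity.

**Definition 12.** Let $\operatorname{cost}(\mathcal Z)$ be the infimum of $\mathbb E\|Z\|^2/V(\zeta)$ over regular $\zeta$ with finite second moment.

**Theorem 13.** *Every $d$-dimensional space satisfies $d\le\operatorname{cost}(\mathcal Z)\le d^2$. The cost equals $d$ for every smooth norm and for $\ell_1^d$. In contrast, every regular noise in $\ell_1^d$ has $I(\zeta)\,\mathbb E\|Z\|_1^2\ge d^2/4$.*

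*Proof.* We use John's theorem (see [Bal97]). In suitable coordinates, $|x|\le\|x\|\le\sqrt d\,|x|$, and there are vectors $y_i$ with $|y_i|=\|y_i\|=1$ and weights $c_i>0$ such that $\sum_ic_iy_iy_i^\top=\mathbb I_d$. It follows that $\sum_ic_i=d$, that $\|y_i\|_*=1$, and that $\|\varphi\|_*\le|\varphi|$ for all $\varphi$.

For the lower bound,

$$d\,V(\zeta)\le d\,V_{\rm lin}(\zeta)\le\sum_ic_i\mathbb E\langle y_i,Z\rangle^2=\mathbb E|Z|^2\le\mathbb E\|Z\|^2.$$

For the upper bound, take $Z=G$. Then $I\le1$ and $\mathbb E\|G\|^2\le d^2$, so (3) applies.

Next, choose an index $i$ with probability $c_i/d$, and let $Y=\pm\sqrt d\,y_i$ with a uniform sign. Then $\|Y\|^2=d$, and $Y$ has identity covariance. The regular noise $Z=Y+\tau G$ has $V_{\rm lin}\ge1$, and its power tends to $d$ as $\tau\to0$. This settles smooth norms.

In $\ell_1^d$, take $y_i=e_i$ and $c_i=1$. If $h$ has direction $v$ and $v_j\ne0$, then (2) forces $\partial_jh=\operatorname{sign}v_j$. Conditional on the index being $j$, the variable $h(Y)$ therefore has variance $d$. So $\operatorname{Var}h(Y)\ge1$, and $\sqrt{V(\zeta)}\ge1-\tau(\mathbb E\|G\|_1^2)^{1/2}$. Letting $\tau\to0$ shows that the cost is $d$.

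For the last claim, write $Z^{(i)}$ for the $i$th coordinate of $Z$. Applying (1) to this coordinate clipped to $[-b,b]$ gives $\Pr[|Z^{(i)}|<b]\le b\sqrt I$. Integrating over $b$ gives $\mathbb E|Z^{(i)}|\ge1/(2\sqrt I)$. Hence $\mathbb E\|Z\|_1\ge d/(2\sqrt I)$. ∎

Thus in $\ell_1^d$ the guarantee of Theorem 5 can be improved by a factor of at least $d/4$, whichever regular noise that theorem is given. An arbitrarily small fixed distortion of the norm reduces the possible gain to a constant.

Let $\|x\|_{(m)}$ be the sum of the $m$ largest $|x_i|$. For $8\le k\le d$, let $\mathcal Z_k$ be $\mathbb R^d$ with the norm

$$\|x\|=\max\left\{\|x\|_{(k-4)},\ \Big(1-\frac4k\Big)\|x\|_1\right\}.$$

This norm lies between $(1-4/k)\|x\|_1$ and $\|x\|_1$. Theorem 2 is the case $k=8$ of the next result.

**Theorem 14.** *We have $\operatorname{cost}(\mathcal Z_k)\ge d^2/4k^2$. Moreover, let $Z_1,\dots,Z_T$ be arbitrary independent vectors with $\mathbb E\|Z_t\|^2\le\sigma^2$. For every $s>0$ there are a single contraction of $\mathcal Z_k$ and two starting points at distance $s$ such that, for all $\alpha\ge1$,*

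$$\mathrm D_\alpha(X_T\|X_T')\ge\frac{d^2s^2}{d^2s^2+16k^2T\sigma^2}.$$

*Proof.* For a set $\Gamma$ of $k$ coordinates, let $h_\Gamma(x)$ be the sum of the values $x_i$, $i\in\Gamma$, after deleting the two largest and the two smallest. This function is continuous and piecewise linear. Its gradient on each piece is the indicator of $k-4$ coordinates, so it is 1-Lipschitz. The vector $v_\Gamma=\mathbf 1_\Gamma/(k-4)$ has norm 1, and $h_\Gamma(x+tv_\Gamma)=h_\Gamma(x)+t$. So $h_\Gamma$ is a contractive estimator.

The deleted values include two of largest magnitude. Hence $|h_\Gamma(x)|$ is at most the sum of $|x_i|$ over $\Gamma$ with any two indices removed. Summing over $l$, then $j$, then $i$, we get

$$|h_\Gamma(x)|^3\le\sum_{i,j,l\in\Gamma\text{ distinct}}|x_i|\,|x_j|\,|x_l|.$$

A uniformly random $\Gamma$ contains three given indices with probability at most $(k/d)^3$. Therefore, for every $x$,

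$$\mathbb E_\Gamma\,h_\Gamma(x)^2\le\big(\mathbb E_\Gamma|h_\Gamma(x)|^3\big)^{2/3}\le\frac{k^2}{d^2}\|x\|_1^2\le\frac{4k^2}{d^2}\|x\|^2.$$

Averaging over $x\sim\zeta$ proves the bound on the cost. In the same way, some $\Gamma$ satisfies

$$\tau^2:=\sum_t\operatorname{Var}h_\Gamma(Z_t)\le4k^2T\sigma^2/d^2.$$

Iterate $\psi(x)=h_\Gamma(x)v_\Gamma$ from the points $0$ and $sv_\Gamma$. Then $h_\Gamma(X_T)=\sum_th_\Gamma(Z_t)$, and $h_\Gamma(X_T')$ is the same sum plus $s$. Let $\mu,\nu$ be the densities of $X_T,X'_T$ with respect to a common measure. Let $f$ be $h_\Gamma$ minus the midpoint of its two means. By Cauchy–Schwarz,

$$s^2=\Big(\int f(\mu-\nu)\Big)^2\le\int(\sqrt\mu-\sqrt\nu)^2\cdot2\int f^2(\mu+\nu)\le\mathrm D_1(\mu\|\nu)\,(4\tau^2+s^2).$$

The last step uses $(\sqrt r-1)^2\le r\ln r-r+1$. Since $\mathrm D_\alpha\ge\mathrm D_1$, the theorem follows. ∎

## 5 Applications

### 5.1 When Identity Maps Are the Worst Case

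Suppose $\zeta$ is regular with finite covariance $\Sigma$. With identity maps, the worst divergence over starting points at distance $s$ is $(1+o(1))\alpha s^2/(2TV_{\rm lin})$. The lower bound is the proof of Theorem 11 with a linear $h$. For the upper bound, apply Theorem 11 in the smooth norm $|\Sigma^{-1/2}x|$. In that norm $V=1$, and the starting points are at distance at most $s/\sqrt{V_{\rm lin}}$.

So identity maps are asymptotically extremal exactly when $V=V_{\rm lin}$.

**Corollary 15.** *If the norm is smooth, then $V=V_{\rm lin}$ for every noise. Otherwise $V_{\rm lin}/V$ is unbounded over regular noise with finite covariance.*

*Proof.* The first claim was noted after (3). For the second, let a unit vector $v$ have two distinct norming functionals $\varphi_1,\varphi_2$. They are linearly independent, and $h=\max(\varphi_1,\varphi_2)$ is a contractive estimator.

The set $\{h=0\}$ contains $\ker\varphi_1\cap\ker\varphi_2$. It also contains points where $(\varphi_1,\varphi_2)$ equals $(0,-1)$ and $(-1,0)$. So it affinely spans $\mathbb R^d$. Let $Y$ be uniform on a finite affinely spanning subset, and let $Z=Y+\tau G$. As $\tau\to0$, $V_{\rm lin}$ stays bounded away from zero, while $V\le\tau^2\mathbb E\|G\|^2\to0$. ∎

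### 5.2 Mechanisms in $\ell_\infty$

In $\ell_\infty^d$, condition (2) shows that $\nabla h$ is supported on the coordinates with $|v_i|=1$. So $v$ may be taken to be a sign vector. If the noise is invariant under sign changes, we may take $v=\mathbf 1$. The contractive estimators are then the equivariant functions that are nondecreasing in every coordinate.

**Corollary 16.** *The following hold in $\ell_\infty^d$.*

1. *For the density proportional to $e^{-\|z\|_\infty}$ [HT10], we have $V=2$, $V_{\rm lin}=(d+1)(d+2)/3d$ and $I=1$.*
2. *For independent standard Laplace coordinates, $V=(1+o(1))/d$ as $d\to\infty$, while $V_{\rm lin}=2/d$ and $I=d$.*
3. *For independent standard Cauchy coordinates and $d\ge5$, we have $V=\Theta(1/d)$. For fixed $d,\alpha,s$, the worst divergence is therefore $\Theta(1/T)$, while identity maps give $O(1/T^2)$.*

*Proof.* (1) Write $z=y+t\mathbf 1$, where $t$ is the midrange of $z$. Then $\|z\|_\infty=\|y\|_\infty+|t|$. Under $\zeta$, the midrange $t$ is therefore standard Laplace and independent of $y$. Every equivariant $h$ satisfies $h(z)=t+h(y)$, so its variance is at least 2. The midrange attains this value.

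The noise is a $\mathrm{Gamma}(d+1)$ variable times an independent uniform point of $[-1,1]^d$. Its covariance is thus $\frac{(d+1)(d+2)}3\mathbb I_d$, which gives $V_{\rm lin}$. Its score is a signed coordinate vector, which gives $I=1$.

(2) Each coordinate has variance 2 and Fisher information 1, so $V\ge1/d$ by (3). The sample median is a contractive estimator, and its variance is $(1+o(1))/d$ by the classical asymptotics of order statistics [Bic67].

(3) The median of five Cauchy variables exceeds $b$ in magnitude with probability $O(b^{-3})$, so it has finite variance. Averaging the medians of $\lfloor d/5\rfloor$ disjoint groups gives $V=O(1/d)$. Conversely, $V\ge1/I=2/d$.

With identity maps, the total noise is distributed as $TZ$. The divergence is then at most $R_\alpha(\zeta,s/T)$, which is $O(1/T^2)$ by Theorem 10 applied to a single step. ∎

## A Random Polytopes

The norm of Theorem 14 was designed around its estimators. Nearly the same lower bound holds for a typical polytope of the kind introduced by Gluskin. Here the estimators are a modification of the debiased Lasso (see [JM14]).

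**Theorem 17.** *Let $v_1,\dots,v_{d^2}$ be independent and uniform in $\{\pm d^{-1/2}\}^d$, and let $\mathcal Z$ have unit ball $\operatorname{conv}\{\pm v_j\}$. With probability $1-o(1)$, $\operatorname{cost}(\mathcal Z)=\Omega(d^2/\ln d)$.*

*Proof.* Let $\Phi$ be the matrix with columns $v_j$. With probability $1-o(1)$, the following hold for some integer $k=\Omega(d/\ln d)$:

- Every principal submatrix of $\Phi^\top\Phi-\mathbb I$ of order at most $2k$ has operator norm at most $1/10$ [BDDW08, Theorem 5.2].
- The $d$ singular values of $\Phi$ lie in $[\sqrt d/2,2\sqrt d]$ [Ver12, Theorem 5.39].

The norm is $\|x\|=\min\{\|\beta\|_1:\Phi\beta=x\}$. It satisfies $|x|\le\|x\|$ and $\|v_j\|=1$.

*A sparse decoder.* Set $\lambda=3/k$. For $\|x\|\le1$, let $\beta(x)$ minimize $\frac12|x-\Phi\beta|^2+\lambda\|\beta\|_1$, and let $r(x)=x-\Phi\beta(x)$. Comparison with an exact representation of $x$ gives $\|\beta\|_1\le1$ and $|r|^2\le2\lambda$.

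Optimality means that $\Phi^\top r\in\lambda\,\partial\|\beta\|_1$. If $\beta$ had $k$ or more nonzero entries, restricting to $k$ of them would give $k\lambda^2\le1.1|r|^2\le2.2\lambda$, which is false. So $\beta$ has fewer than $k$ nonzero entries.

Monotonicity of the subdifferential gives $|\Phi\beta(x)-\Phi\beta(x')|\le|x-x'|$. Hence $|\beta(x)-\beta(x')|\le\|x-x'\|/\sqrt{0.9}$. The function

$$g_j(x)=e_j^\top(\Phi^\top\Phi-\mathbb I)\beta(x)$$

is therefore $\frac19$-Lipschitz on the unit ball, and $g_j(0)=0$. Its homogeneous extension $\tilde g_j(x)=\|x\|\,g_j(x/\|x\|)$ is $\frac13$-Lipschitz on $\mathcal Z$, by the inequality $\|y\|\cdot\big\|\frac x{\|x\|}-\frac y{\|y\|}\big\|\le2\|x-y\|$.

Put $b_j(x)=\langle v_j,x\rangle-\tilde g_j(x)$. On the unit sphere, $b_j=\beta_j+\langle v_j,r\rangle$, so $\sum_jb_j^2\le2|\beta|^2+2|\Phi^\top r|^2$. By homogeneity,

$$\sum_jb_j(x)^2\le(2+48d/k)\,\|x\|^2\qquad\text{for all }x.$$

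*Making it equivariant.* The function $t\mapsto b_j(x-tv_j)$ has slopes in $[-\frac43,-\frac23]$. Let $h_j(x)$ be its unique zero. Then $h_j(x+tv_j)=h_j(x)+t$ and $|h_j|\le\frac32|b_j|$.

For $i\ne j$, let $\Delta=h_j(x+tv_i)-h_j(x)$. Two zeros of $b_j$ differ by $tv_i-\Delta v_j$, so

$$|t\langle v_j,v_i\rangle-\Delta|\le\tfrac13(|t|+|\Delta|).$$

Since $|\langle v_j,v_i\rangle|\le\frac1{10}$, this gives $|\Delta|\le|t|$. So $h_j$ is 1-Lipschitz along every $v_i$. By the formula for the norm, it is 1-Lipschitz on $\mathcal Z$.

We have found $d^2$ contractive estimators with $\sum_jh_j(x)^2\le O(\ln d)\|x\|^2$. For any noise, one of them has $\operatorname{Var}h_j(Z)\le O(\ln d/d^2)\,\mathbb E\|Z\|^2$. ∎
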